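# Globally Optimal Partial Decode-and-Forward in Every Gaussian MIMO Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—Maximizing the partial decode-and-forward (PDF) rate in the Gaussian multiple-input multiple-output (MIMO) relay channel is a nonconvex problem. Hellings, Gest, Wiegart, and Utschick proved that an approximation of it is convex, and they asked for a provably convergent method for the problem itself. We remove the approximation and answer this question for all channel matrices. We show that every stationary point of the original nonconvex problem is globally optimal. More precisely, the rate loss at any feasible point is at most its first-order gap times one plus the signal-to-noise ratio, and this factor is best possible. Successive convex approximation, so far regarded as suboptimal here, therefore converges to the optimal rate from every starting point, with error $O(1/k)$ after $k$ steps. We then give a Newton method that reaches a fraction $1-\delta$ of the optimal rate in $O(\sqrt n\log(n/\delta))$ steps, where $n$ is the largest number of antennas. This bound does not depend on the channel matrices or the transmit powers. Finally, we prove that the previously proposed cutting-plane method reaches any given tolerance if its parameter is below an explicit threshold.

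**Index Terms**—Gaussian relay channel, MIMO, partial decode-and-forward, global optimality, successive convex approximation, saddle point, self-concordance.

## I. Introduction

The three-node relay channel [1] is the smallest network in which one terminal can support the transmission of another, and its capacity is unknown in general. Most achievable rates for it go back to Cover and El Gamal [2]. Among them are decode-and-forward (DF) and partial decode-and-forward (PDF), in which the relay recovers only one of two superimposed messages.

With multiple antennas, PDF comes within a channel-independent gap of the capacity [3], and Gaussian inputs maximize its rate [4]. What remains is to choose their covariance matrices. For DF, this is a convex program [5]. For PDF, the undecoded message interferes at the relay, and the rate contains a difference of concave functions. The inner approximation approach (IAA) of [6] handles this difference by successive convex approximation and has been treated as a suboptimal method.

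The strongest previous result we know of is due to Hellings, Gest, Wiegart, and Utschick [7], who built on [8], [9]. They showed that a primal decomposition becomes convex if the so-called innovation covariance matrix is restricted to $C\succeq\varepsilon I$ with $\varepsilon>0$ [7, Th. 1]. They left open whether convexity holds for $\varepsilon=0$ and whether the loss vanishes as $\varepsilon\to0$. Their algorithm for $\varepsilon=0$ yields upper and lower bounds but has no convergence guarantee.

In this work, we obtain the following results for arbitrary channel matrices.

1. The decomposition is convex for $\varepsilon=0$, and the relative loss for $\varepsilon>0$ is at most linear in $\varepsilon$ (Theorem 1).
2. Even without the decomposition, every Karush–Kuhn–Tucker (KKT) point is globally optimal. This holds in a quantitative form with a sharp constant (Theorem 2), and the IAA converges to the optimal rate (Theorem 3).
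3. The problem can be solved to relative accuracy $\delta$ in $O(\sqrt n\log(n/\delta))$ Newton steps, uniformly over all channels and powers (Theorem 4).
4. The algorithm of [7] for $\varepsilon=0$ reaches its tolerance if its projection parameter is below an explicit threshold (Proposition 4).

The last two items address both research questions in the conclusion of [7], namely a convergence guarantee and the use of second-order information.

Theorem 1 is a short step from channel enhancement, which was introduced in [10] and applied to PDF in [4], [7]. We also use the closed-form solution of the inner problem in [7], which derives from [11]. Global optimality of KKT points has been reported for the MIMO wiretap channel with a sum power constraint [12]. For the MIMO broadcast channel, it follows from the KKT correspondence in [13]. These results concern exact KKT points of a single rate expression, whereas we need an error bound for a minimum of two coupled rates. We derive it from a secant identity (Lemma 1), which is a form of invexity in the sense of [14].

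Our Newton method exploits that Gaussian mutual information is concave in the signal covariance and convex in the noise covariance (e.g., [15]). A barrier method for a saddle point problem of this type was given for the wiretap channel in [16]. The path-following analysis follows Nemirovski's theory of self-concordant convex-concave functions [17]. Our contribution there is a saddle function for the PDF problem to which this analysis applies with absolute constants.

Section II states the problem, and Section III treats its decomposition. Stationary points are studied in Section IV. Section V provides the derivative bounds for the algorithms in Section VI, and Section VII gives examples on tightness.

*Notation:* Rates are in nats. The relations $\succeq$ and $\succ$ denote the semidefinite order, $\|\cdot\|$ is the spectral norm of a matrix, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Hermitian matrices are regarded as a real vector space with $\langle A,B\rangle=\operatorname{tr}(AB)$. We write $\mathrm D^kf[h_1,\dots,h_k]$ for the $k$th derivative of $f$ in the directions $h_1,\dots,h_k$.

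## II. System Model and Problem Formulation

The source, relay, and destination have $N_{\mathrm S}$, $N_{\mathrm R}$, and $N_{\mathrm D}$ antennas, and $n$ is the largest of these numbers. As in [7], the relay is full-duplex, the complex channel matrices are known, and

$$
y_{\mathrm R}=H_{\mathrm{RS}}x_{\mathrm S}+\eta_{\mathrm R},\qquad
y_{\mathrm D}=H_{\mathrm{DS}}x_{\mathrm S}+H_{\mathrm{DR}}x_{\mathrm R}+\eta_{\mathrm D}
\tag{1}
$$

with circularly symmetric Gaussian noise of identity covariance. The power budgets are $P_{\mathrm S},P_{\mathrm R}>0$.

The source sends three independent Gaussian signals. The first has covariance $Q$ and is not decoded by the relay. The second has covariance $C-Q$ and is decoded by the relay. The third is sent coherently with $x_{\mathrm R}$, and $K$ denotes its joint covariance with $x_{\mathrm R}$, with diagonal blocks $K_{\mathrm S}$ and $K_{\mathrm R}$. The matrices $Q,C,K$ are called $C_v,C,R$ in [7].

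Let $H=[H_{\mathrm{DS}}\;\,H_{\mathrm{DR}}]$. For $i\in\{\mathrm D,\mathrm R\}$, let $G_i=H_{i\mathrm S}^{\mathrm H}H_{i\mathrm S}$ and

$$
\ell_i(X)=\ln\det(I+G_iX),\qquad \phi=\ell_{\mathrm D}-\ell_{\mathrm R}.
\tag{2}
$$

The PDF rate at $x=(Q,C,K)$ is $R(x)=\min\{R_{\mathrm A},R_{\mathrm B}\}$, where

$$
R_{\mathrm A}=\phi(Q)+\ell_{\mathrm R}(C),\qquad
R_{\mathrm B}=\ln\det\big(I+H_{\mathrm{DS}}CH_{\mathrm{DS}}^{\mathrm H}+HKH^{\mathrm H}\big).
\tag{3}
$$

With

$$
\mathcal P=\{(C,K)\mid C\succeq0,\ K\succeq0,\ \operatorname{tr}C+\operatorname{tr}K_{\mathrm S}\le P_{\mathrm S},\ \operatorname{tr}K_{\mathrm R}\le P_{\mathrm R}\},
\tag{4}
$$

the optimal PDF rate is [4], [7, Sec. II]

$$
R^\star=\max_{x\in\mathcal X}R(x),\qquad
\mathcal X=\{(Q,C,K)\mid (C,K)\in\mathcal P,\ 0\preceq Q\preceq C\}.
\tag{5}
$$

Both rates in (3) are nonnegative on $\mathcal X$. The functions $\ell_{\mathrm D}$, $\ell_{\mathrm R}$, and $R_{\mathrm B}$ are concave, but $\phi$ is not concave in general. We assume $G_{\mathrm D}+G_{\mathrm R}\ne0$ and $H\neq0$, since otherwise $R^\star=0$. The signal-to-noise ratio enters some of our bounds through

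$$
\kappa=1+P_{\mathrm S}\max\{\|G_{\mathrm D}\|,\|G_{\mathrm R}\|\}.
\tag{6}
$$

## III. Exact Primal Decomposition

The decomposition in [7], [8] consists of the inner problem

$$
R_{\mathrm A}^\star(C)=\max_{0\preceq Q\preceq C}R_{\mathrm A}(Q,C)
\tag{7}
$$

and the outer problem

$$
R^\star_\varepsilon=\max_{(C,K)\in\mathcal P,\ C\succeq\varepsilon I}\rho(C,K),\qquad
\rho(C,K)=\min\{R_{\mathrm A}^\star(C),R_{\mathrm B}(C,K)\}.
\tag{8}
$$

For $\varepsilon=0$, this is equivalent to (5).

Let $r=\operatorname{rank}(G_{\mathrm D}+G_{\mathrm R})$. Simultaneous diagonalization gives $T\in\mathbb C^{r\times N_{\mathrm S}}$ of rank $r$ and diagonal $\Sigma_{\mathrm D},\Sigma_{\mathrm R}\succeq0$ with

$$
G_i=T^{\mathrm H}\Sigma_i^2T,\qquad \Sigma_{\mathrm D}^2+\Sigma_{\mathrm R}^2=I.
\tag{9}
$$

We define

$$
\begin{aligned}
g(C,N)&=\ln\det(N+TCT^{\mathrm H})-\ln\det N,\\
\mathcal N&=\{N\succ0\mid \Sigma_iN\Sigma_i\prec I\text{ for }i=\mathrm D,\mathrm R\}.
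\end{aligned}
\tag{10}
$$

The conditions on $N$ are equivalent to $N^{-1}\succ\Sigma_i^2$. They imply $N\prec2I$, so $\mathcal N$ is bounded. We use the following known result.

**Proposition 1** ([7, Th. 2 and its proof], after [11]). *Let $S\succ0$. Choose $V$ such that*

$$
V^{\mathrm H}(I+S^{1/2}\Sigma_{\mathrm R}^2S^{1/2})V=I,\qquad
V^{\mathrm H}(I+S^{1/2}\Sigma_{\mathrm D}^2S^{1/2})V=\operatorname{diag}\{\lambda_j\},
$$

*and let $V_1$ consist of the columns with $\lambda_j>1$. Put*

$$
\bar Q=S^{1/2}V_1V_1^+S^{1/2},\qquad
\bar G=S^{-1/2}\big(V^{-\mathrm H}\operatorname{diag}\{\max\{\lambda_j,1\}\}V^{-1}-I\big)S^{-1/2},
$$

*where $V_1V_1^+$ is the orthogonal projector onto the span of these columns. Then $0\preceq\bar Q\preceq S$, $\bar G\succeq\Sigma_{\mathrm D}^2$, $\bar G\succeq\Sigma_{\mathrm R}^2$, and*

$$
\frac{\det(I+\Sigma_{\mathrm D}^2\bar Q)\det(I+\Sigma_{\mathrm R}^2S)}{\det(I+\Sigma_{\mathrm R}^2\bar Q)}=\det(I+\bar GS).
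\tag{11}
$$

We also need a monotonicity property. For Hermitian $A,Y$ with $I+AY$ invertible, the matrix $\Psi_A(Y)=Y(I+AY)^{-1}$ is Hermitian, and

$$
\mathrm D\Psi_A(Y)[E]=(I+YA)^{-1}E(I+AY)^{-1}\succeq0\quad\text{for }E\succeq0.
\tag{12}
$$

**Theorem 1.** *For every $C\succeq0$,*

$$
R_{\mathrm A}^\star(C)=\inf_{N\in\mathcal N}g(C,N).
\tag{13}
$$

*The function $R_{\mathrm A}^\star$ is continuous, concave, and nondecreasing, so (8) is a convex program also for $\varepsilon=0$. For $0\le\varepsilon\le P_{\mathrm S}/N_{\mathrm S}$,*

$$
(1-N_{\mathrm S}\varepsilon/P_{\mathrm S})R^\star\le R^\star_\varepsilon\le R^\star.
\tag{14}
$$

*Proof:* The feasible points of (7) are $Q=C^{1/2}\Pi C^{1/2}$ with $0\preceq\Pi\preceq I$. Thus $R_{\mathrm A}^\star$ is the maximum of a jointly continuous function over a fixed compact set, and it is continuous.

*Converse:* Let $N\in\mathcal N$ and $G=T^{\mathrm H}N^{-1}T$, so that $G\succeq G_{\mathrm D},G_{\mathrm R}$ and $g(X,N)=\ln\det(I+GX)$. Clearly $\ell_{\mathrm D}(Q)\le g(Q,N)$. By (12), the gradients at any $X\succeq0$ satisfy

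$$
\nabla\ell_{\mathrm R}(X)=\Psi_X(G_{\mathrm R})\preceq\Psi_X(G)=\nabla_Xg(X,N).
$$

Integrating from $Q$ to $C$ gives $\ell_{\mathrm R}(C)-\ell_{\mathrm R}(Q)\le g(C,N)-g(Q,N)$. Hence $R_{\mathrm A}(Q,C)\le g(C,N)$.

*Achievability:* For $C\succ0$, apply Proposition 1 to $S=TCT^{\mathrm H}$ and set

$$
Q^\star(C)=CT^{\mathrm H}S^{-1}\bar QS^{-1}TC.
\tag{15}
$$

Then $0\preceq Q^\star(C)\preceq CT^{\mathrm H}S^{-1}TC\preceq C$ and $TQ^\star(C)T^{\mathrm H}=\bar Q$. Moreover, $\bar G\succeq I/2$ is invertible, and (11) reads $R_{\mathrm A}(Q^\star(C),C)=g(C,\bar G^{-1})$. Since $\alpha\bar G^{-1}\in\mathcal N$ for $0<\alpha<1$, this proves (13) and the optimality of (15). For singular $C$, we use

$$
\inf_Ng(C,N)\le\inf_Ng(C+sI,N)=R_{\mathrm A}^\star(C+sI)
$$

and let $s\downarrow0$.

By (13), $R_{\mathrm A}^\star$ is an infimum of concave nondecreasing functions, so it has both properties. To obtain (14), mix an optimizer for $\varepsilon=0$ with the pair $((P_{\mathrm S}/N_{\mathrm S})I,0)$, giving the latter the weight $N_{\mathrm S}\varepsilon/P_{\mathrm S}$. The mixture is feasible in (8), and $\rho$ is concave and nonnegative. ∎

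## IV. Stationary Points of the Original Problem

Theorem 1 concerns the problem after $Q$ has been optimized globally. It does not tell us whether a local method applied to (5) can get stuck. We now show that there is no suboptimal stationary point.

### A. Global Optimality

The key observation is that every increment of $\phi$ equals its derivative in a suitable feasible direction.

**Lemma 1.** *Let $0\preceq Q\preceq P_{\mathrm S}I$ and $Q'\succeq0$. There is a Hermitian $X$ such that*

$$
\phi(Q')-\phi(Q)=\langle\nabla\phi(Q),X\rangle,\qquad -\kappa Q\preceq X\preceq Q'-Q.
\tag{16}
$$

*Proof:* Let $\Delta=Q'-Q$, and interpolate between the two gradients by

$$
A_s=(1-s)\nabla\ell_{\mathrm R}(Q)+s\nabla\ell_{\mathrm D}(Q)\succeq0,\qquad 0\le s\le1.
$$

For both values of $i$,

$$
Q^{1/2}\nabla\ell_i(Q)Q^{1/2}=I-(I+Q^{1/2}G_iQ^{1/2})^{-1}\preceq(1-1/\kappa)I.
$$

The same bound therefore holds for $Q^{1/2}A_sQ^{1/2}$, and for $A_s^{1/2}QA_s^{1/2}$, which has the same eigenvalues. It follows that $I+A_s^{1/2}YA_s^{1/2}\succ0$ for every $Y\succeq-Q$. For such $Y$, we have $\det(I+A_sY)>0$ and

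$$
\Psi_{A_s}(Y)=Y-YA_s^{1/2}\big(I+A_s^{1/2}YA_s^{1/2}\big)^{-1}A_s^{1/2}Y\preceq Y.
$$

Applying (12) on the segment from $-Q$ to $\Delta$ gives

$$
\Psi_{A_s}(\Delta)\succeq\Psi_{A_s}(-Q)=-Q^{1/2}\big(I-Q^{1/2}A_sQ^{1/2}\big)^{-1}Q^{1/2}\succeq-\kappa Q.
$$

Thus $X=\int_0^1\Psi_{A_s}(\Delta)\,ds$ satisfies the matrix inequalities in (16). Finally, $\ell_i(Q')-\ell_i(Q)=\ln\det(I+\nabla\ell_i(Q)\Delta)$, so

$$
\phi(Q')-\phi(Q)=\int_0^1\frac{d}{ds}\ln\det(I+A_s\Delta)\,ds
=\int_0^1\langle A_1-A_0,\Psi_{A_s}(\Delta)\rangle\,ds.
$$

As $A_1-A_0=\nabla\phi(Q)$, this is the identity in (16). ∎

We measure stationarity by the *first-order gap*

$$
\gamma(x)=\max_{y\in\mathcal X}\ \min_{i\in\{\mathrm A,\mathrm B\}}\big\{R_i(x)+\langle\nabla R_i(x),y-x\rangle\big\}-R(x)\ \ge0,
\tag{17}
$$

which is the gain predicted by linearizing both rates. It is the value of a semidefinite program.

**Theorem 2.** *Every $x\in\mathcal X$ satisfies*

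$$
R^\star-R(x)\le\kappa\,\gamma(x).
\tag{18}
$$

*In particular, every local maximizer of (5), and every KKT point of its epigraph form, is a global maximizer.*

*Proof:* Let $x=(Q,C,K)$, and let $x^\star=(Q^\star,C^\star,K^\star)$ be optimal. Take $X$ from Lemma 1 with $Q'=Q^\star$, and define

$$
d=(X,\ C^\star-C,\ K^\star-K).
\tag{19}
$$

For $0\le s\le1/\kappa$, we have $x+sd\in\mathcal X$, because $\mathcal P$ is convex and

$$
0\preceq(1-s\kappa)Q\preceq Q+sX\preceq(1-s)Q+sQ^\star\preceq(1-s)C+sC^\star.
$$

By (16) and the concavity of $\ell_{\mathrm R}$ and $R_{\mathrm B}$, both rates satisfy $\langle\nabla R_i(x),d\rangle\ge R_i(x^\star)-R_i(x)$. Choosing $y=x+d/\kappa$ in (17) yields

$$
R(x)+\gamma(x)\ge\min_i\Big\{\Big(1-\frac1\kappa\Big)R_i(x)+\frac1\kappa R_i(x^\star)\Big\}
\ge R(x)+\frac{R^\star-R(x)}{\kappa},
$$

which is (18).

If $\gamma(x)>0$ and $y$ attains the maximum in (17), then $R(x+s(y-x))\ge R(x)+s\gamma(x)-o(s)$. Hence every local maximizer has $\gamma(x)=0$. At a KKT point, the multipliers $\theta$ and $1-\theta$ of the two rate constraints satisfy

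$$
\theta R_{\mathrm A}(x)+(1-\theta)R_{\mathrm B}(x)=R(x),\qquad
\langle\theta\nabla R_{\mathrm A}(x)+(1-\theta)\nabla R_{\mathrm B}(x),y-x\rangle\le0
$$

for all $y\in\mathcal X$. Bounding the minimum in (17) by this convex combination again gives $\gamma(x)=0$. ∎

### B. Convergence of the Inner Approximation Approach

We analyze the IAA (cf. [6]) in the following form. Given $x_k=(Q_k,C_k,K_k)$, the interference term is replaced by its tangent:

$$
\begin{aligned}
\hat R_{\mathrm A}(Q,C)&=\ell_{\mathrm D}(Q)+\ell_{\mathrm R}(C)-\ell_{\mathrm R}(Q_k)-\langle\nabla\ell_{\mathrm R}(Q_k),Q-Q_k\rangle,\\
x_{k+1}&\in\operatorname*{argmax}_{x\in\mathcal X}\ \min\{\hat R_{\mathrm A},R_{\mathrm B}\}.
\end{aligned}
\tag{20}
$$

Each step is a convex program, and $\hat R_{\mathrm A}\le R_{\mathrm A}$.

**Theorem 3.** *For every $x_0\in\mathcal X$ and $k\ge1$, the iterates (20) satisfy*

$$
R^\star-R(x_k)\le\frac{4N_{\mathrm S}\kappa^2}{k}.
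$$

*Proof:* Let $e_k=R^\star-R(x_k)$, take $d$ from (19) at $x_k$, and put $A=\nabla\ell_{\mathrm D}(Q_k)\preceq G_{\mathrm D}$. We have $A^{1/2}Q_kA^{1/2}\preceq I$ and $-\kappa Q_k\preceq X\preceq P_{\mathrm S}I$. The eigenvalues $\xi_j$ of $A^{1/2}XA^{1/2}$ therefore lie in $[-\kappa,\kappa]$.

Let $0\le s\le1/(2\kappa)$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$,

$$
\ell_{\mathrm D}(Q_k+sX)-\ell_{\mathrm D}(Q_k)=\sum_j\ln(1+s\xi_j)\ge s\langle A,X\rangle-N_{\mathrm S}\kappa^2s^2.
$$

With (16) and the concavity of $\ell_{\mathrm R}$, we obtain

$$
\hat R_{\mathrm A}(x_k+sd)\ge(1-s)R_{\mathrm A}(x_k)+sR_{\mathrm A}(x^\star)-N_{\mathrm S}\kappa^2s^2.
$$

The concave function $R_{\mathrm B}$ obeys the corresponding inequality without the last term. As $x_k+sd$ is feasible in (20),

$$
e_{k+1}\le(1-s)e_k+N_{\mathrm S}\kappa^2s^2.
$$

We may choose $s=e_k/(2N_{\mathrm S}\kappa^2)$, because $e_k\le R^\star\le2N_{\mathrm S}\ln\kappa\le N_{\mathrm S}\kappa$. This gives $e_{k+1}\le e_k-e_k^2/(4N_{\mathrm S}\kappa^2)$. Hence $1/e_k$ grows by at least $1/(4N_{\mathrm S}\kappa^2)$ in each step, unless $e_k$ reaches zero and stays there. ∎

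*Remark 1:* The proofs of Theorems 2 and 3 use only that $\mathcal P$ is a compact convex set of positive-semidefinite pairs with $C\preceq P_{\mathrm S}I$. They therefore cover per-antenna, interference, and shaping constraints. No rank condition is needed.

## V. Calculation of Derivatives

To obtain a logarithmic dependence on the accuracy, we return to the outer problem. Its objective is not smooth, so we replace it by a smooth saddle function.

For weights $w_{\mathrm A},w_{\mathrm B}\in(0,1]$, to be chosen later, let $p=(C,K)$, $q=(\theta,Z)$, and

$$
L(p,q)=w_{\mathrm A}\,\theta\,g(C,Z/\theta)+w_{\mathrm B}(1-\theta)R_{\mathrm B}(C,K).
\tag{21}
$$

The substitution $Z=\theta N$ is needed because $\theta g(C,N)$ is not jointly convex in $(\theta,N)$. We collect the constraints in the affine matrix functions

$$
\begin{aligned}
M_1(p)&=\operatorname{blockdiag}\{C,\ K,\ P_{\mathrm S}-\operatorname{tr}C-\operatorname{tr}K_{\mathrm S},\ P_{\mathrm R}-\operatorname{tr}K_{\mathrm R}\},\\
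M_2(q)&=\operatorname{blockdiag}\{Z,\ \theta I-\Sigma_{\mathrm D}Z\Sigma_{\mathrm D},\ \theta I-\Sigma_{\mathrm R}Z\Sigma_{\mathrm R},\ \theta,\ 1-\theta\}.
\end{aligned}
$$

Their orders $\nu_1$ and $\nu_2$ add up to

$$
\nu=2N_{\mathrm S}+N_{\mathrm R}+3r+4\le5N_{\mathrm S}+N_{\mathrm R}+4.
\tag{22}
$$

Write $z=(p,q)$, $M=\operatorname{blockdiag}\{M_1,M_2\}$, and $\mathcal Z=\{z\mid M(z)\succ0\}$. By Theorem 1,

$$
\inf_{q:\,M_2(q)\succ0}L(p,q)=\min\{w_{\mathrm A}R_{\mathrm A}^\star(C),\,w_{\mathrm B}R_{\mathrm B}(C,K)\}=:\rho_w(p).
\tag{23}
$$

With the barriers $\Phi_j=-\ln\det M_j$, we define for $t\ge0$

$$
F_t(z)=tL(p,q)-\Phi_1(p)+\Phi_2(q).
\tag{24}
$$

For a direction $h=(h_p,h_q)$, let $\dot M=M(z+h)-M(z)$ and $W=M(z)^{-1/2}\dot MM(z)^{-1/2}$, with diagonal blocks $W_1,W_2$. Then $|h|_z=\|W\|_{\mathrm F}$ is a norm. The first three derivatives of $\Phi_j$ along $h$ are $-\operatorname{tr}W_j$, $\operatorname{tr}W_j^2$, and $-2\operatorname{tr}W_j^3$. This gives three standard barrier properties:

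- **(B1)** $\pm\dot M\preceq|h|_zM(z)$. In particular, $z+h\in\mathcal Z$ if $|h|_z<1$.
- **(B2)** $|\mathrm DF_0[h]|\le\sqrt\nu\,|h|_z$ and $|\mathrm D^3F_0[h,h,h]|\le2|h|_z^3$.
- **(B3)** If $z+h\in\mathcal Z$, then $I+W_j\succ0$ and hence $\mathrm D\Phi_j[h]\le\nu_j$.

The curvature of $L$ is measured by

$$
\Gamma_z(h)=-\mathrm D_p^2L[h_p,h_p]+\mathrm D_q^2L[h_q,h_q].
$$

The following bounds are proved in Appendix A. Their constants do not depend on the channel or on the weights.

**Proposition 2.** *On $\mathcal Z$, the function $L$ is concave in $p$ and convex in $q$, and*

$$
|\mathrm DL[h]|\le4\,|h|_z\,L(z),\qquad
|\mathrm D^3L[h,h,h]|\le21\,|h|_z\,\Gamma_z(h).
\tag{25}
$$

We can now introduce the Euclidean norm $\|h\|_{z,t}=(t\Gamma_z(h)+|h|_z^2)^{1/2}$. If $\|h\|_{z,t}=1$ and $b=|h|_z$, then (25) and (B2) give

$$
|\mathrm D^3F_t[h,h,h]|\le21b(1-b^2)+2b^3\le12.
$$

A symmetric trilinear form on a Euclidean space attains its norm at three equal arguments [18, App. 1]. Therefore,

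$$
|\mathrm D^3F_t[h_1,h_2,h_3]|\le12\,\|h_1\|_{z,t}\|h_2\|_{z,t}\|h_3\|_{z,t}.
\tag{26}
$$

Up to scaling, this is self-concordance in the sense of [17].

## VI. Solution to the Outer Problem

### A. Newton Method with a Channel-Independent Number of Steps

We track the saddle points of $F_t$ for increasing $t$, using the residual

$$
\lambda(z,t)=\max\{\mathrm DF_t(z)[h]\mid\|h\|_{z,t}\le1\}.
$$

The next proposition is a path-following statement of the kind developed in [17], [18]. Appendix B proves it with the constants we need.

**Proposition 3.** *Let $z=(p,q)\in\mathcal Z$, $t>0$, and $\lambda(z,t)\le1/50$.*

1. *For $t^+=\big(1+\frac1{50\sqrt\nu}\big)t$, the point $z^+=z-(\nabla^2F_{t^+}(z))^{-1}\nabla F_{t^+}(z)$ is well defined, lies in $\mathcal Z$, and satisfies $\lambda(z^+,t^+)\le1/50$.*
2. *We have $\rho_w(p)\ge\max_{\mathcal P}\rho_w-3\nu/t$.*

As starting point $z_0=(p_0,q_0)$, we take

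$$
\begin{aligned}
C_0&=\frac{P_{\mathrm S}}{2N_{\mathrm S}+1}I,&
K_0&=\operatorname{blockdiag}\Big\{C_0,\frac{P_{\mathrm R}}{N_{\mathrm R}+1}I\Big\},\\
\theta_0&=\frac{3r+1}{3r+2},&
Z_0&=\theta_0N_0,\quad N_0=\big(I+(I-3\Sigma_{\mathrm D}^2\Sigma_{\mathrm R}^2)^{1/2}\big)^{-1}.
\end{aligned}
\tag{27}
$$

Both barriers have zero gradient there. For $\Phi_1$, each diagonal entry of $C_0$ and $K_0$ equals the slack of its power constraint, which is the required condition. In the coordinates $(\theta,N)$, we have

$$
\Phi_2=-(3r+1)\ln\theta-\ln(1-\theta)-\ln\det N-\sum_i\ln\det(I-\Sigma_iN\Sigma_i).
$$

The derivative in $\theta$ vanishes at $\theta_0$. For diagonal $N$, the gradient in $N$ vanishes if $I-2N+3\Sigma_{\mathrm D}^2\Sigma_{\mathrm R}^2N^2=0$, and $N_0\prec I$ solves this equation.

The two rates may differ by an arbitrarily large factor. The weights in the following algorithm keep this factor out of the step count.

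> **Algorithm 1: Newton Method for (5)**
>
> Given $\delta\in(0,1)$:
>
> 1. Compute (9) and (27). Let $a_{\mathrm A}=g(C_0,N_0)$, $a_{\mathrm B}=R_{\mathrm B}(C_0,K_0)$, and $m=\min\{a_{\mathrm A},a_{\mathrm B}\}>0$.
> 2. Set $w_i=\min\{1,\ 2\nu^2m/(\delta a_i)\}$ for $i=\mathrm A,\mathrm B$. Set $t\gets\delta/(400\nu^2m)$ and $z\gets z_0$.
> 3. Repeat $J=\lceil102\sqrt\nu\,\ln(50\nu^2/\delta)\rceil$ times: first $t\gets\big(1+\frac1{50\sqrt\nu}\big)t$, then $z\gets z-(\nabla^2F_t(z))^{-1}\nabla F_t(z)$.
> 4. Take $(C,K)$ from $z$ and return $x=(Q^\star(C),C,K)$, using (15).

**Theorem 4.** *For all channel matrices and power budgets, Algorithm 1 returns a point $x\in\mathcal X$ with*

$$
(1-\delta)R^\star\le R(x)\le R^\star
$$

*after $\lceil102\sqrt\nu\ln(50\nu^2/\delta)\rceil$ Newton steps, where $\nu\le5N_{\mathrm S}+N_{\mathrm R}+4$. Each step takes $O(n^6)$ arithmetic operations and two evaluations of a logarithm.*

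*Proof:* We first relate $m$ to $R^\star$. Let $z$ lie in the closure of $\mathcal Z$, and form $W$ at $z_0$ for $h=z-z_0$. Then $I+W\succeq0$, and $\operatorname{tr}W=0$ because the barrier gradients vanish. Hence $I+W\preceq\nu I$, that is, $M(z)\preceq\nu M(z_0)$.

In particular, $C\preceq\nu C_0$ and $K\preceq\nu K_0$ on $\mathcal P$. Letting $\theta\to1$ in $\theta N\preceq\nu Z_0$ also gives $N\preceq\nu N_0$ on $\mathcal N$. Since $\ln\det(I+\nu Y)\le\nu\ln\det(I+Y)$ for $Y\succeq0$, (13) yields

$$
R_{\mathrm A}^\star\le\nu a_{\mathrm A}\ \text{ and }\ R_{\mathrm B}\le\nu a_{\mathrm B}\ \text{ on }\mathcal P,\qquad
R_{\mathrm A}^\star(C_0)\ge g(C_0,\nu N_0)\ge a_{\mathrm A}/\nu.
$$

Consequently,

$$
m/\nu\le R^\star\le\nu m.
\tag{28}
$$

Next, we bound the loss due to the weights. Let $p^\star$ maximize $\rho$, and consider the point $(1-\delta/2)p^\star+(\delta/2)p_0$. Both terms in (23) are concave and nonnegative. At this point, a term with $w_i=1$ is at least $(1-\delta/2)R^\star$. A term with $w_i<1$ is at least $(\delta/2)w_ia_i/\nu=\nu m\ge R^\star$. Thus

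$$
\max_{\mathcal P}\rho_w\ge(1-\delta/2)R^\star.
\tag{29}
$$

At the start, $L(z_0)\le2\nu^2m/\delta$ and $\nabla F_t(z_0)=t\nabla L(z_0)$. By (25), $\lambda(z_0,t)\le4tL(z_0)\le1/50$. Proposition 3 preserves this bound in every step. Since $\ln(1+\frac1{50\sqrt\nu})\ge\frac1{51\sqrt\nu}$, the final $t$ satisfies

$$
t\ge\frac{\delta}{400\nu^2m}\Big(\frac{50\nu^2}{\delta}\Big)^2\ge\frac{6\nu^2}{\delta m}.
$$

By (28), this implies $3\nu/t\le\delta R^\star/2$. The final $C$ is positive-definite, so (15) solves the inner problem. Proposition 3 and (29) now give

$$
R(x)=\rho(p)\ge\rho_w(p)\ge(1-\delta)R^\star.
$$

The Newton system has $O(n^2)$ real unknowns. Each column of the Hessian takes a fixed number of matrix products and inversions of order $O(n)$. Assembling the system thus costs $O(n^5)$ operations, and solving it costs $O(n^6)$. Logarithms occur only through the values of $g$ and $R_{\mathrm B}$ in $\partial L/\partial\theta$. ∎

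*Remark 2:* The count refers to exact real arithmetic. Outside the loop, the algorithm needs a fixed number of eigenvalue decompositions for (9) and (15). It never differentiates an eigenvalue. Repeated eigenvalues and rank-deficient optimizers, which obstruct the gradient calculation in [7], therefore need no special treatment.

### B. Convergence of the Cutting-Plane Method

We finally consider [7, Alg. 2]. In iteration $j$, it maximizes over $\mathcal P$ the minimum of all stored tangent planes of $R_{\mathrm A}^\star$ and $R_{\mathrm B}$. This gives a point $p_j=(C_j,K_j)$ and a bound $U_j\ge R^\star$. It then forms $\tilde C_j$ by raising all eigenvalues of $C_j$ below $\varepsilon'>0$ to $\varepsilon'$, and it stores the tangent planes at $\tilde p_j=(\tilde C_j,K_j)$. Where $R_{\mathrm A}^\star$ is not differentiable, any supergradient may be used.

The method stops if $\Delta_j=U_j-\max_{i\le j}\rho(p_i)\le\epsilon_{\mathrm{CP}}$, or if $\tilde p_j$ has been used before.

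**Proposition 4.** *If*

$$
\omega:=2\operatorname{tr}(G_{\mathrm D}+G_{\mathrm R})\big(\sqrt{\varepsilon'P_{\mathrm S}}+\varepsilon'\big)<\epsilon_{\mathrm{CP}},
$$

*then the method stops after finitely many iterations, and it does so with $\Delta_j\le\epsilon_{\mathrm{CP}}$.*

*Proof:* The matrices $C_j$ and $\tilde C_j$ commute, so $\|\tilde C_j^{1/2}-C_j^{1/2}\|\le\sqrt{\varepsilon'}$. For $0\preceq\Pi\preceq I$, it follows that

$$
\|\tilde C_j^{1/2}\Pi\tilde C_j^{1/2}-C_j^{1/2}\Pi C_j^{1/2}\|\le2\sqrt{\varepsilon'P_{\mathrm S}}+\varepsilon'.
$$

As $0\preceq\nabla\ell_i\preceq G_i$, the function $\ell_i$ has Lipschitz constant $\operatorname{tr}G_i$ in the spectral norm. Together with $\|\tilde C_j-C_j\|\le\varepsilon'$, this gives $R_{\mathrm A}^\star(\tilde C_j)\le R_{\mathrm A}^\star(C_j)+\omega$. Likewise, $R_{\mathrm B}$ increases by at most $\varepsilon'\operatorname{tr}G_{\mathrm D}$. Hence $\rho(\tilde p_j)\le\rho(p_j)+\omega$.

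The rest adapts Kelley's compactness argument [19]. All $\tilde C_j$ lie in a compact subset of the positive-definite cone, so the slopes of the planes are bounded by some constant $c$. The slopes with respect to $C$ are positive-semidefinite, because both rates are nondecreasing. If the planes at $\tilde p_i$ are present in iteration $j$, then $C_i\preceq\tilde C_i$ implies

$$
U_j\le\rho(\tilde p_i)+c\|p_j-p_i\|_{\mathrm F}\le\rho(p_i)+\omega+c\|p_j-p_i\|_{\mathrm F}.
$$

If $\tilde p_j$ has been used before, this holds with $i=j$, and $\Delta_j\le\omega$. If the method never stopped, compactness of $\mathcal P$ would give $i<j$ with $c\|p_j-p_i\|_{\mathrm F}\le\epsilon_{\mathrm{CP}}-\omega$. Then $\Delta_j\le\epsilon_{\mathrm{CP}}$, a contradiction. ∎

## VII. Examples and Discussion

Consider single-antenna nodes with $P_{\mathrm S}=P_{\mathrm R}=P$, $|H_{\mathrm{RS}}|=|H_{\mathrm{DR}}|=1$, and $|H_{\mathrm{DS}}|^2=1/(1+\alpha)$, where $\alpha>0$. Then $\kappa=1+P$ and

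$$
-\phi(Q)=\ln\Big(1+\frac{\alpha Q}{1+\alpha+Q}\Big)\ge0.
\tag{30}
$$

The choice $\bar K=\operatorname{diag}\{0,P\}$ is feasible for every $C\le P$ and gives $R_{\mathrm B}\ge\ln\kappa\ge R_{\mathrm A}$. Thus $R^\star=\ln\kappa$, attained at $Q=0$ and $C=P$.

*The factor in Theorem 2 is best possible.* At $x=(P,P,\bar K)$, we have

$$
R^\star-R(x)=\ln\Big(1+\frac{\alpha P}{\kappa+\alpha}\Big),\qquad
\gamma(x)\le-P\phi'(P)=\frac1\kappa\cdot\frac{\alpha P}{\kappa+\alpha}.
$$

Letting $\alpha\to0$ shows that no smaller factor works in (18), for any $\kappa>1$.

*The order $1/k$ in Theorem 3 is best possible in the worst case.* In this example, each step (20) maximizes $\hat R_{\mathrm A}$ alone. Its unique maximizer is $C_{j+1}=P$ and $Q_{j+1}=\max\{Q_j-\alpha,0\}$. Fix $P\ge4$ and an integer $k\ge P/2$, and choose $\alpha=P/(2k)\le1$ and $Q_0=P$. Then $Q_k=P/2\ge2$, and (30) gives

$$
R^\star-R(x_k)\ge\ln(1+\alpha/2)\ge\frac{\kappa-1}{6k}.
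\tag{31}
$$

The worst-case number of IAA steps thus grows at least linearly with the signal-to-noise ratio, whereas the step count of Algorithm 1 does not grow with it at all.

The simulations in [7] contain channel realizations for which the IAA ends below the optimal rate. By Theorem 2, suboptimal stationary points cannot be the cause. Slow progress as in (31), combined with a finite stopping tolerance, is a possible explanation, but we have not tested it on those data.

## VIII. Conclusion

The PDF rate maximization in the Gaussian MIMO relay channel has an exact convex reformulation, and its original form has no suboptimal stationary points. Successive convex approximation and the cutting-plane method of [7] both reach the optimal rate to any tolerance. A Newton method reaches relative accuracy $\delta$ in $O(\sqrt n\log(n/\delta))$ steps for every channel.

The constants of Algorithm 1 were chosen to keep the proof short, and we have not evaluated it numerically. A variant with longer steps would be of practical interest. It also remains open where between $\kappa/k$ and $\kappa^2/k$ the worst-case error of the IAA lies.

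## Appendix A: Proof of Proposition 2

It suffices to prove the claims for each of the two nonnegative summands of (21) with unit weight. Let $h=(\dot C,\dot K,\dot\theta,\dot Z)$ and $b=|h|_z$. By (B1),

$$
\pm\dot C\preceq bC,\qquad\pm\dot K\preceq bK,\qquad\pm\dot Z\preceq bZ,\qquad|\dot\theta|\le b\min\{\theta,1-\theta\}.
$$

*First summand:* Put $\tau=\dot\theta/\theta$, $N=Z/\theta$, $A=\dot Z/\theta-\tau N$, $S=TCT^{\mathrm H}$, and $E=T\dot CT^{\mathrm H}$. Then $|\tau|\le b$, $\pm A\preceq2bN$, $\pm E\preceq bS$, and

$$
\frac{Z+s\dot Z}{\theta+s\dot\theta}=N+\frac{s}{1+s\tau}A.
$$

Expand $g(C+\alpha\dot C,N+\beta A)=\sum_{j,k}g_{jk}\alpha^j\beta^k$ near zero. Along $z+sh$, the first summand is

$$
f(s)=\theta\sum_{j,k}g_{jk}\,s^{j+k}(1+s\tau)^{1-k}.
\tag{32}
$$

A common congruence of $N,S,A,E$ changes neither the coefficients $g_{jk}$ nor the matrix inequalities above. We may thus assume $N=\operatorname{diag}\{n_j\}$ and $S=I-N$, with $0<n_j<1$. Let $B=N^{-1/2}AN^{-1/2}$, so that $\|B\|\le2b$ and

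$$
\sum_{j,k}g_{jk}\alpha^j\beta^k=g_{00}+\ln\det(I+\alpha E+\beta A)-\ln\det(I+\beta B).
$$

Hence $g_{20}=-\Gamma_1/2$ and $g_{02}=\Gamma_2/2$, where

$$
\Gamma_1=\operatorname{tr}E^2,\qquad
\Gamma_2=\operatorname{tr}B^2-\operatorname{tr}A^2=\sum_{j,k}(1-n_jn_k)|B_{jk}|^2.
$$

By (32), the second derivative in $p$ alone is $-\theta\Gamma_1\le0$, and the one in $q$ alone is $\theta\Gamma_2\ge0$. This proves concavity and convexity, and the contribution to $\Gamma_z(h)$ is $\theta(\Gamma_1+\Gamma_2)$.

The first derivative is $f'(0)=\theta(\tau g_{00}+\operatorname{tr}E-\operatorname{tr}(SB))$. Since $\operatorname{tr}S\le-\ln\det N=g_{00}$, we get $|f'(0)|\le4b\,f(0)$.

The coefficient of $s^3$ in (32) is $\theta\big(\sum_{j+k=3}g_{jk}+\tau g_{20}-\tau g_{02}\big)$. Therefore,

$$
f'''(0)/\theta=2\big(\operatorname{tr}(A+E)^3-\operatorname{tr}B^3\big)-3\tau(\Gamma_1+\Gamma_2).
\tag{33}
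$$

We split the difference of traces as

$$
\operatorname{tr}\big((3A+E)E^2\big)+3\operatorname{tr}(A^2E)-\big(\operatorname{tr}B^3-\operatorname{tr}A^3\big).
\tag{34}
$$

The first term of (34) has modulus at most $6b\Gamma_1$, because $\pm(3A+E)\preceq6bN+bS\preceq6bI$. For the other two, note that

$$
\operatorname{tr}(A^2S)\le\operatorname{tr}(BSB)=\sum_{j,k}(1-n_j)|B_{jk}|^2\le\Gamma_2.
$$

As $\pm E\preceq bS$, the second term has modulus at most $3b\Gamma_2$. For the third, we use $\operatorname{tr}A^3=\operatorname{tr}(NB)^3$ and $B-NB=SB$. Replacing one factor at a time gives

$$
\operatorname{tr}B^3-\operatorname{tr}(NB)^3=\operatorname{tr}\big(BSB\,(B+BN+NBN)\big).
$$

Since $BSB\succeq0$ and $\|B+BN+NBN\|\le6b$, this has modulus at most $6b\Gamma_2$. Inserting the three bounds into (33) yields $|f'''(0)|\le21b\,\theta(\Gamma_1+\Gamma_2)$.

*Second summand:* Write $R_{\mathrm B}=\ln\det Y$ as in (3), let $\dot Y$ be the change of $Y$ along $h$, and put $U=Y^{-1/2}\dot YY^{-1/2}$. From $\pm\dot Y\preceq b(Y-I)$, we get $\|U\|\le b$ and $|\operatorname{tr}U|\le b\operatorname{tr}(I-Y^{-1})\le bR_{\mathrm B}$. Along $z+sh$, the summand is

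$$
f(s)=(1-\theta-s\dot\theta)\big(R_{\mathrm B}+\ln\det(I+sU)\big).
$$

It is concave in $p$ and affine in $q$, and it contributes $(1-\theta)\operatorname{tr}U^2$ to $\Gamma_z(h)$. Finally, $|f'(0)|\le2b\,f(0)$ and

$$
|f'''(0)|=\big|2(1-\theta)\operatorname{tr}U^3+3\dot\theta\operatorname{tr}U^2\big|\le5b(1-\theta)\operatorname{tr}U^2.\qquad∎
$$

## Appendix B: Proof of Proposition 3

For a direction $k=(k_p,k_q)$, let $\bar k=(-k_p,k_q)$. The mixed second derivatives cancel in $\mathrm D^2F_t[k,\bar k]$, so

$$
\mathrm D^2F_t(z)[k,\bar k]=\|k\|_{z,t}^2=\|\bar k\|_{z,t}^2.
\tag{35}
$$

In particular, the Hessian is nonsingular. Consider a segment $z+sh$ in $\mathcal Z$ with $h\ne0$, and abbreviate $\|\cdot\|_s=\|\cdot\|_{z+sh,t}$ and $a=\|h\|_0$. Differentiating (35) and using (26) gives, for $k\ne0$,

$$
\Big|\frac{d}{ds}\ln\|k\|_s\Big|\le6\|h\|_s.
\tag{36}
$$

For $k=h$, this says that $1/\|h\|_s$ has Lipschitz constant $6$. Hence

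$$
\frac{a}{1+6sa}\le\|h\|_s\le\frac{a}{1-6sa},
\tag{37}
$$

where the upper bound requires $6sa<1$.

*Part 1:* Let $\eta=1/(50\sqrt\nu)$. We have $\nabla F_{t^+}=(1+\eta)\nabla F_t-\eta\nabla F_0$, and the norms increase with $t$. With (B2),

$$
\lambda:=\lambda(z,t^+)\le\frac{1+\eta}{50}+\eta\sqrt\nu<\frac1{24}.
$$

In the rest of this part, all norms refer to $t^+$. Let $h=z^+-z$. If $h=0$, the gradient vanishes and there is nothing to prove. Otherwise, the Newton equation and (35) give $a^2=-\mathrm DF_{t^+}(z)[\bar h]\le\lambda a$. Thus $a\le\lambda$, and $z^+\in\mathcal Z$ by (B1). From (36) and (37),

$$
\|h\|_s\le\frac{\lambda}{1-6s\lambda},\qquad
\|k\|_s\le\frac{1-6s\lambda}{1-6\lambda}\|k\|_1\qquad(0\le s\le1).
$$

Taylor's formula, the Newton equation, and (26) now yield

$$
|\mathrm DF_{t^+}(z^+)[k]|
=\Big|\int_0^1(1-s)\,\mathrm D^3F_{t^+}(z+sh)[h,h,k]\,ds\Big|
\le\frac{6\lambda^2}{(1-6\lambda)^2}\|k\|_1.
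$$

For $\lambda\le1/24$, the factor is at most $1/54$, which proves Part 1.

*Part 2:* Let $(p',q')\in\mathcal Z$. We claim that

$$
t\big(L(p,q)-L(p,q')\big)\le2\nu_2+\tfrac1{50}.
\tag{38}
$$

Assume $q'\ne q$. Put $h=(0,q'-q)$, $f(s)=F_t(z+sh)$, and $\psi(s)=tL(z+sh)$. The function $\psi$ is convex, $f'(0)\ge-a/50$, and $f''(s)=\|h\|_s^2$. Applying (B3) at $z+sh$ to the direction $(1-s)h$ gives

$$
\psi'(s)\ge f'(s)-\frac{\nu_2}{1-s}\qquad(0\le s<1).
$$

With $s_0=\min\{1,1/a\}$, convexity implies

$$
\psi(s_0)-\psi(0)\ge s_0\psi'(0)\ge-\tfrac1{50}-\nu_2.
$$

If $s_0<1$, then (37) shows that

$$
f'(s_0)\ge-\frac a{50}+\int_0^{1/a}\frac{a^2}{(1+6sa)^2}\,ds=-\frac a{50}+\frac a7>0.
$$

In this case, $\psi(1)-\psi(s_0)\ge(1-s_0)\psi'(s_0)\ge-\nu_2$. This proves (38).

The same argument for $-F_t$ and $-tL$ in the direction $(p'-p,0)$ gives $t(L(p',q)-L(p,q))\le2\nu_1+\frac1{50}$. Adding the two bounds and using (23), we obtain

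$$
\rho_w(p')\le L(p',q)\le L(p,q')+3\nu/t.
$$

Now take the infimum over $q'$ and the supremum over $p'$. The points $p'$ are dense in $\mathcal P$, and $\rho_w$ is continuous by Theorem 1, so Part 2 follows. ∎
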